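# Searching all windows in the worst case: a square-root law for the online detection of count bursts

Claude

*Autonomous unpublished manuscript*

## Abstract

Satellites that look for gamma ray bursts must test photon counts over many window lengths with little memory. The Poisson-FOCuS algorithm of Ward, Dilillo, Eckley and Fearnhead tests every length, and on background data it keeps logarithmically many curves on average. We determine what such a search costs on the worst data stream. We assume a known constant background and a threshold that one excess photon cannot cross.

Consider a trigger that never alarms before a window is significant and misses no significant window of length at most $H$. For large $H$ it must store order $\sqrt H$ bits between observations, even if randomised, and this order is attained. Order $\sqrt H$ Page-CUSUM charts are also necessary and sufficient, whereas a grid of windows needs order $H$. If the trigger may miss bursts within a relative margin $\varepsilon\le 1/100$ of the threshold, the numbers of bits and charts both have order $\varepsilon^{-1/2}\log(1+\sqrt{\varepsilon H})$. With no margin and an irrational background rate, the number of charts has a universal leading constant. We also find, with its exact leading constant, the largest number of curves that fully pruned Poisson-FOCuS can hold before an alarm.

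## 1 Introduction

A gamma ray burst trigger on a small satellite has to fit in memory that is fixed before launch. It also has to be sensitive over many timescales, since the length of the next burst is unknown. This paper asks how much memory is needed to guarantee that sensitivity whatever data arrive.

Conventional triggers compare observed and expected counts over a grid of window lengths. Ward et al. (2022) improve on this in two steps. They first show that a test on one window length is dominated by one Page-CUSUM chart (Page 1954, Lucas 1985), so $H$ charts cover all lengths up to $H$. They then run the charts for all intensities at once, by extending the functional pruning of Romano et al. (2023) to count data. The resulting algorithm, Poisson-FOCuS, keeps on average order $\log T$ curves after $T$ background observations.

Later work has reduced the empirical cost per observation to a constant (Ward et al. 2023), developed an implementation for satellites (Dilillo et al. 2023), and treated several data streams (Pishchagina et al. 2023). The logarithmic and polylogarithmic storage bounds in this literature are expectations. Other methods fix their cost by giving up exactness, using a grid of intensities (Nikiforov 2000) or of start points (Moen 2025). Zhu & Shasha (2003) test many lengths exactly, with a filter whose speed depends on the data. We know of no earlier matching worst-case bounds for this search.

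We give three results. First, the $H$ charts of Ward et al. (2022) can be reduced to order $\sqrt H$ without missing anything, and no further. Second, the number of curves that Poisson-FOCuS needs before an alarm can reach order $\sqrt T$, and we find the constant. Third, this growth is unavoidable: every algorithm with the same alarm time needs order $\sqrt T$ bits at time $T$. We also determine how the cost falls when a small margin is allowed. All results are asymptotic and assume a known constant background and condition (2) below.

The square root appears because counts are integers. Windows are points of a lattice, and the boundary of the detectability region is nearly a parabola. Our arguments therefore draw on the geometry of lattice points near convex curves (Jarník 1926, Bárány & Larman 1998, Bárány & Prodromou 2006). Lattice chains that follow parabolas also appear in Rote et al. (2024). We follow Elkies & McMullen (2004) in treating motion along a parabola as a flow on affine lattices. The midpoint construction in our lower bound is a form of the hiding sets of Kaibel & Weltge (2015).

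Section 2 sets up the problem. Section 3 compares grids of windows with grids of charts, and Section 4 treats functional pruning. Section 5 gives the lower bound for general algorithms and an algorithm that attains it. Proofs are in the appendices.

## 2 Modelling framework

The data are non-negative integer counts $x_1,x_2,\ldots$, with a known background of $\lambda>0$ per bin. We use a $k$-sigma threshold and write $\sigma=k\sqrt\lambda$.

### 2.1 Windows, charts and detectability

A window of $h$ consecutive bins with total count $a$ has *excess* $y=a-\lambda h$. We represent it by the point $P=(h,y)$ of the lattice
$$\Lambda=\{(h,a-\lambda h):(h,a)\in\mathbb Z^2\}.$$
The chart with intensity $\mu>1$ *catches* the window if
$$a\log\mu-\lambda h(\mu-1)>k^2/2. \tag{1}$$
Page's recursion for this chart alarms at the first time that a caught window ends.

A window is *significant* if some chart catches it, which is the likelihood ratio test of Ward et al. (2022). Equivalently $y>\gamma(h)$, where $\gamma(h)>0$ solves
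$$I(\lambda h,\gamma(h))=k^2/2,\qquad I(b,y)=(b+y)\log(1+y/b)-y.$$

Condition (1) can be written as $y>\delta h+\chi(\delta)$, where
$$\delta=\lambda\Big(\frac{\mu-1}{\log\mu}-1\Big)\in(0,\infty),\qquad \chi(\delta)=\frac{k^2}{2\log\mu}.$$
The function $\gamma$ is the lower envelope of these lines. It is increasing and concave, with $\gamma(0)=0$, and the charts are its tangents.

Throughout we assume that
$$\gamma(1)>1, \tag{2}$$
so an excess of one photon in one bin is below the threshold. For $k=5$ this holds whenever $\lambda\ge10^{-5}$.

### 2.2 Triggers and their cost

Let $\nu_0$ be the first time that a significant window ends. Given an integer $H$ and a margin $\varepsilon\ge0$, call a window *compulsory* if $h\le H$ and $y>(1+\varepsilon)\gamma(h)$. Let $\nu_{H,\varepsilon}$ be the first time that a compulsory window ends. An **$(H,\varepsilon)$-trigger** is an online procedure whose alarm time $\nu$ satisfies
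$$\nu_0\le\nu\le\nu_{H,\varepsilon} \tag{3}$$
on every stream. The exhaustive search has $\nu=\nu_0$, so it qualifies for all $H$ and $\varepsilon$. Every finite stream has positive probability under the Poisson background, so requiring (3) almost surely would be no weaker.

We use two measures of cost.

- $N(H,\varepsilon)$ is the least number of charts that, run in parallel, form an $(H,\varepsilon)$-trigger.
- $M(H,\varepsilon)$ is the base-2 logarithm of the least number of states of a deterministic $(H,\varepsilon)$-trigger.

The second measure counts the bits carried from one observation to the next. The update rule is arbitrary and may depend on $\lambda,k,H$ and $\varepsilon$. Both costs will be expressed through
$$S=\sigma^{1/3}\sqrt H.$$

## 3 Covering the detectability region

### 3.1 Window grids

A window grid tests a fixed set of lengths at every time step. It cannot omit many consecutive lengths without missing some burst.

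**Proposition 1.** *Under (2) there is $c_{\lambda,k}>0$ such that, for large $H$, any window grid that is an $(H,0)$-trigger has at least $c_{\lambda,k}H$ lengths.*

### 3.2 Page-CUSUM grids

A finite set of tangents leaves gaps above a strictly concave curve. A gap causes no loss, however, if it contains no point of $\Lambda$.

This gives a simple way to choose a grid. For each $h\le H$, let $P_h$ be the significant lattice point of length $h$ with least excess. The intensities that catch $P_h$ form an open interval. Choose a smallest set of intensities meeting all $H$ intervals, which can be done greedily in order of right endpoints. Lemma 8 shows that this grid is optimal up to an additive constant depending on $\lambda$ and $k$.

**Theorem 2.** *There is a universal constant $\kappa\in(0.23,0.83)$ such that, for every irrational $\lambda$ and every $k$ satisfying (2),*
$$N(H,0)\sim\kappa\,\sigma^{1/3}\sqrt H\qquad\text{as }H\to\infty.$$

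The order $\sigma^{1/3}\sqrt H$ holds for rational $\lambda$ too, by Theorem 4 below. For an exact search, the advantage of charts over windows is therefore quadratic.

## 4 Functional pruning in the worst case

At time $T$, each start point gives a curve in $\mu$, namely the left side of (1). When fully pruned and run without a minimum intensity, Poisson-FOCuS keeps the curves that strictly exceed zero and all other curves at some $\mu>1$. Let $K(T)$ be the largest number of such curves over all streams of length $T$ with no significant window.

Define a measure $\rho$ on $(0,\infty)$ as follows. If $\lambda$ is irrational, $\rho$ is $6/\pi^2$ times Lebesgue measure. If $\lambda$ has denominator $Q$ in lowest terms, $\rho$ puts mass $\varphi(j)/(jQ)$ at $j/Q$ for each $j\ge1$, where $\varphi$ is Euler's function. Let $\rho^*$ be the part of $\rho$ nearest the origin for which
$$\int e^2\,\rho^*(de)=\sigma^2/2,$$
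splitting an atom if necessary. Let $\omega$ be its total mass.

**Theorem 3.** *Under (2), $K(T)\sim\sqrt{2\omega T}$ as $T\to\infty$. In particular, for irrational $\lambda$,*
$$K(T)\sim\sqrt3\,(2/\pi)^{2/3}\,\sigma^{1/3}\sqrt T.$$

The cost comparison in Ward et al. (2022) uses $\lambda=100$ and $k=5$. For these values $\sqrt{2\omega}\approx4.72$.

To see why the theorem holds, note that the differences between consecutive kept curves are lattice vectors with distinct directions. Their lengths sum to at most $T$, and the absence of an alarm limits their excesses. The worst stream uses as many primitive vectors as these constraints allow.

## 5 Optimal memory

Define
$$\Phi(H,\varepsilon)=\int_0^S\frac{dr}{1+\sqrt\varepsilon\,r}=\begin{cases}S,&\varepsilon=0,\\[2pt] \varepsilon^{-1/2}\log(1+\sqrt\varepsilon\,S),&\varepsilon>0.\end{cases}$$

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. For every $\lambda$ and $k$ satisfying (2) there is $H_0$ such that, for all $H\ge H_0$ and $0\le\varepsilon\le1/100$,*
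$$c\,\Phi\le N(H,\varepsilon)\le C\,\Phi,\qquad c\,\Phi\le M(H,\varepsilon)\le C\,\Phi.$$
*The lower bound on memory already applies to the state at time $H$. It also holds for randomised algorithms that are given a clock and satisfy (3) with probability at least $2/3$ on each stream.*

### 5.1 The lower bound

We find order $\Phi$ compulsory points $P_i$ whose pairwise midpoints are lattice points and are not significant. Half of each $P_i$ may or may not be written into the first $H$ observations. We then append the other half of one chosen $P_i$. Matching halves force an alarm, while any other pair gives a midpoint and does not permit one. The trigger must therefore remember which halves were present.

### 5.2 A matching algorithm

For $\varepsilon=0$ it suffices to run staggered copies of Poisson-FOCuS and encode each curve list as a whole. Only $e^{O(S)}$ lists can occur before an alarm.

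For $\varepsilon>0$ we do this only for recent start points. Older start points are grouped into blocks whose lengths double with age. The curves in each block are replaced by one approximate envelope, stored in $O(\varepsilon^{-1/2})$ bits. Appendix F gives the details.

## 6 Discussion

For an exact search, the information that Poisson-FOCuS retains is optimal in the worst case up to a constant factor, once it is encoded compactly. That worst case is much larger than the average case. A designer who needs a hard memory limit must budget for order $\sqrt H$ bits, allow a margin, or accept failure on some streams.

Several questions remain. We have not found the value of $\kappa$ or a leading constant for $M(H,0)$. The algorithm of Section 5.2 settles the size of the stored state, but we make no claim about its running time or working space. A grid of $N$ charts, by contrast, needs $O(N)$ arithmetic operations per observation. Finally, our proofs use the lattice $\Lambda$ and do not cover a varying background.

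## Appendix A. Shape of the detectability boundary

In all appendices $\lambda$ and $k$ are fixed. The meaning of "large" and all $O(1)$ terms may depend on them, but not on $\varepsilon$. The letters $c$ and $C$ denote absolute constants.

The standard inequalities $y^2/\{2(b+y/3)\}\le I(b,y)\le y^2/(2b)$, for $y\ge0$, give
$$\sigma\sqrt h\le\gamma(h)\le\sigma\sqrt h+k^2/3. \tag{4}$$
The ratio $x=\gamma(h)/(\lambda h)$ solves $\{2(1+x)\log(1+x)-2x\}^{1/2}=k/\sqrt{\lambda h}$. Near zero the left side is the analytic function $x-x^2/6+5x^3/72+\cdots$. Inverting it gives
$$\gamma(h)=\sigma\sqrt h+\frac{k^2}6-\frac{k^4}{72\sigma\sqrt h}+O(h^{-1}),\qquad\gamma''(h)\sim-\frac{\sigma}{4h^{3/2}}. \tag{5}$$

Introduce coordinates
$$u=\frac{y-k^2/6}{\sigma^{2/3}},\qquad w=\frac{\sigma^2h-k^4/36}{\sigma^{4/3}},\qquad\text{and put }q=u^2-w.$$
This affine change preserves area, so it maps $\Lambda$ to an affine lattice $\Gamma_0$ of covolume one. By (5), $q\to0$ along the boundary $y=\gamma(h)$. The maps
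$$g_r(u,w)=(u-r,\;w-2ru+r^2)$$
form a one-parameter group of affine maps that preserve both area and $q$.

**Lemma 5.** *The charts can be indexed monotonically by $s\in(0,\infty)$ so that chart $s$ catches a window exactly when*
$$q>(u-s)^2+\eta(s), \tag{6}$$
*where $\eta(s)\to0$ as $s\to\infty$. The index $s_h$ of the tangent at $h$ is increasing in $h$, and $s_h\sim\sigma^{1/3}\sqrt h$.*

*Proof.* Put $\theta=\log\mu$ and $t=k^2\theta/\{2(e^\theta-1-\theta)\}$. This is a decreasing bijection of $(0,\infty)$, and (1) becomes $2ty-\sigma^2h>k^2t/\theta$. As $\theta\to0$ we have $t=k^2/\theta-k^2/3+k^2\theta/36+O(\theta^2)$, so
$$k^2t/\theta=t^2+k^2t/3-k^4/36+O(1/t).$$
With $s=t/\sigma^{2/3}$ the condition reads $2su-w>s^2+O(1/s)$, which is (6). The tangent at $h$ satisfies $\lambda h(\mu\log\mu-\mu+1)=k^2/2$. Hence its $\theta$ decreases with $h$, and $\theta\sim k/\sqrt{\lambda h}$. ∎

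For a window $P$, let $J(P)$ be the set of indices of the charts that catch it. The left side of (1) is concave in $\mu$, so $J(P)$ is an open interval. If $P=(h,y)$ is significant, then $s_h\in J(P)$.

## Appendix B. Constructing streams

**Lemma 6.** *For each $\beta\in(0,1)$ there is $\delta_\beta>0$ with the following property. Let $f$ be concave and non-decreasing on $[0,n]$, with $f(0)=0$ and $f(l)\le\min(\delta_\beta l,\beta\sigma\sqrt l)$. Then the $n$ counts with partial sums $\lfloor\lambda l+f(l)\rfloor$, read in either direction, contain no significant window.*

*Proof.* By concavity, a window of length $l$ has excess less than $f(l)+1$. Put $l_*=\{\sigma(1-\beta)\}^{-2}$ and $\delta_\beta=(\gamma(1)-1)/l_*$. If $l\ge l_*$, then $f(l)+1\le\sigma\sqrt l\le\gamma(l)$. If $1\le l<l_*$, then $f(l)+1\le\gamma(1)\le\gamma(l)$. ∎

Fix $h_1$ with $0.8\sigma/\sqrt{h_1}\le\delta_{0.8}$. Call $(h,y)\in\Lambda$ *light* if $h_1\le h\le H$ and $0\le y\le0.8\sigma\sqrt h$.

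**Lemma 7.** *To each set $\mathcal V$ of light points we can assign a history of $H$ counts, and to each light point $U$ a continuation, so that every concatenation has the following properties.*

*(a) For each $V\in\mathcal V$, some window has the length of $V+U$ and at least its excess.*

*(b) Any chart that catches a window also catches $V+U$ for some $V\in\mathcal V$.*

*Proof.* Let $f$ be the least non-decreasing concave function on $[0,H]$ with $f(0)=0$ whose graph lies on or above $\mathcal V$. Then $f(l)\le0.8\sigma\min(l/\sqrt{h_1},\sqrt l)$. Take the history whose last $l$ counts sum to $\lfloor\lambda l+f(l)\rfloor$ for each $l$. For $U=(h_U,y_U)$, take the $h_U$ counts whose first $l$ sum to $\lfloor\lambda l+ly_U/h_U\rfloor$. Points of $\Lambda$ have integer counts, so (a) holds.

By Lemma 6, a caught window must meet both pieces. Write the chart that catches it as $\psi>\chi$, where $\psi(h,y)=y-\delta h$ and $\chi>0$. The value of $\psi$ on the window is at most
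$$\max\Big\{0,\max_{V\in\mathcal V}\psi(V)\Big\}+\max\{0,\psi(U)\}.$$
Light points are not significant, so each term is at most $\chi$. Both must therefore be positive, which gives (b). ∎

Fix a large integer $h_0$. Call a significant point of $\Lambda$ *critical* if $h_0\le h\le H$ and $y\le1.1\sigma\sqrt h$. By (4), $P_h$ is critical for $h_0\le h\le H$.

For a critical $P$, choose $R=(i,j-\lambda i)$ with $i,j\in\{0,1\}$ and $P-R\in2\Lambda$. Since $1.1/\sqrt2<0.8$, both $(P-R)/2$ and $(P+R)/2$ are light when $h_0$ is large. Applying Lemma 7 to these two points shows the following.

$(\ast)$ *If a grid of charts is an $(H,\varepsilon)$-trigger, each critical compulsory point is caught by one of its charts.*

**Proof of Proposition 1.** Fix an integer $n$ with $1+4/n\le\gamma(1)$ and $\gamma(n)\ge5$. For large $h\le H$, let $f$ interpolate linearly between
$$(0,0),\quad(n,4),\quad(h-n,\gamma(h)-3),\quad(h,\gamma(h)+1).$$
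Take the $h$ counts with partial sums $\lfloor\lambda l+f(l)\rfloor$. The whole stream is a significant window, so the grid must alarm by time $h$.

The function $f$ is concave on $[0,h-n]$, and $f(h)-f(h-l)=f(l)$. So a window of length $l$ that misses the first $n$ bins, or the last $n$, has excess less than $f(l)+1$. For large $h$ we have $f(l)+1\le\gamma(l)$ at $l=1,n,h-n$. By concavity of $\gamma$ this holds throughout $[1,h-n]$.

Every significant window therefore has length in $(h-2n,h]$. The grid must meet each such interval, so it has at least $H/(2n)-O(1)$ lengths. ∎

## Appendix C. Numbers of charts for an exact search

Let $p(r,r')$ be the largest number of pairwise disjoint non-empty intervals $J(P)$ contained in $(r,r')$. At most one member of a disjoint family contains a given point. Hence, for $r<r'<r''$,
$$0\le p(r,r'')-p(r,r')-p(r',r'')\le1. \tag{7}$$
Enlarge $h_0$ so that $s_{h_0}>1$ and $|\eta|\le1$ on $[s_{h_0}-1,\infty)$.

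**Lemma 8.** *We have $N(H,0)=p(s_{h_0},s_H)+O(1)$, and the grid of Section 3.2 has $N(H,0)+O(1)$ charts. For $r\ge s_{h_0}$, the number $p(r,r+\ell)$ is bounded in terms of $\ell$ alone. Consequently $N(H,0)\le CS+O(1)$.*

*Proof.* If $J(P)$ is non-empty and lies in $(s_{h_0},s_H)$, then $P$ has length $h\in(h_0,H)$. Also $J(P_h)\subseteq J(P)$. So $(\ast)$ gives $N(H,0)\ge p(s_{h_0},s_H)$.

Conversely, any set of charts meeting $J(P_1),\ldots,J(P_H)$ is an $(H,0)$-trigger. For finitely many intervals, the least number of points meeting them all equals the largest number of disjoint ones. In a disjoint subfamily, at most $h_0$ members have $h\le h_0$, at most two contain $s_{h_0}$ or $s_H$, and the rest lie in $(s_{h_0},s_H)$. This proves the first sentence.

Now suppose $\emptyset\ne J(P)\subseteq(r,r+\ell)$, and write $g_rP=(u,w)$. By (6), for some $s\in(0,\ell)$,
$$(u-s)^2-1<q\le\min\{(u+1)^2,\;u^2,\;(u-\ell-1)^2\}+1.$$
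Comparing the lower bound with the first and third terms gives $-2\le u\le\ell+2$. The second term then bounds $q$, so $g_rP$ lies in
$$\mathcal R_\ell=[-2,\ell+2]\times[-(\ell+3)^2,(\ell+3)^2].$$

If $m$ points have disjoint non-empty intervals, each is separated from the others by the line of a chart. For $m\ge3$ they are thus the vertices of a convex lattice polygon, whose area is at least $(m-2)/2$. Hence $p(r,r+\ell)\le2+2\operatorname{area}(\mathcal R_\ell)$. The last claim follows from (7) with $\ell=1$. ∎

Let $X$ be the space of affine lattices of covolume one. It is the quotient of $G=\mathrm{SL}_2(\mathbb R)\ltimes\mathbb R^2$ by its integer points, and it carries a $G$-invariant probability measure. We use two published results.

- Ratner (1991): for a unipotent one-parameter subgroup of $G$ and any $x\in X$, there is a closed connected subgroup $L$ containing it such that the orbit of $x$ is equidistributed for an $L$-invariant probability measure on the closed set $Lx$.
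- Dani & Smillie (1984): every non-periodic horocycle orbit in $\mathrm{SL}_2(\mathbb R)/\mathrm{SL}_2(\mathbb Z)$ is equidistributed for Haar measure.

The next lemma is a standard consequence, proved along the lines of Elkies & McMullen (2004).

**Lemma 9.** *If $\lambda$ is irrational, then $(g_r\Gamma_0)_{r\ge0}$ is equidistributed in $X$.*

*Proof.* The flow $g_r$ is unipotent. The linear lattice underlying $\Gamma_0$ has no non-zero vector with $u=0$, so its horocycle orbit is not periodic. By the second result, Ratner's subgroup $L$ projects onto $\mathrm{SL}_2(\mathbb R)$. The closed subgroup $L\cap\mathbb R^2$ is then invariant under $\mathrm{SL}_2(\mathbb R)$, so it is trivial or all of $\mathbb R^2$.

Suppose it is trivial. Then the element of $L$ above minus the identity is central in $L$. It is a point reflection, so its unique fixed point is fixed by all of $L$. But $g_1$ has no fixed point. Hence $L=G$. ∎

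**Proof of Theorem 2.** Fix $\ell>0$. To each point with $q>0$ attach the interval $(u-\sqrt q,u+\sqrt q)$. For $\Gamma\in X$, let $F_\ell(\Gamma)$ be the largest number of points of $\Gamma$ whose intervals are disjoint and lie in $(0,\ell)$. The argument of Lemma 8, with $\eta=0$, shows that $F_\ell$ is bounded.

Call $\Gamma$ *generic* if none of its points has $q=0$, and the endpoints of its intervals differ from each other and from $0$ and $\ell$. Translation parallel to the $w$-axis changes every $q$ by the same amount. Each of the countably many forbidden coincidences occurs for at most one such translation. So almost every $\Gamma$ is generic, by Fubini's theorem. The function $F_\ell$ is locally constant at generic lattices.

Suppose $r_j\to\infty$ and $g_{r_j}\Gamma_0\to\Gamma$, with $\Gamma$ generic. Only points in $\mathcal R_\ell$ contribute to $p(r_j,r_j+\ell)$. The points near that rectangle converge to finitely many points of $\Gamma$, and for large $j$ they come from windows with $h\ge1$ and $y>0$. By (6) there are two cases.

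- If the limit point has $q<0$, then $J(P)$ eventually misses $(r_j,r_j+\ell)$.
- If it has $q>0$, the endpoints of $J(P)-r_j$ converge to $u\pm\sqrt q$.

Hence $p(r_j,r_j+\ell)=F_\ell(\Gamma)=F_\ell(g_{r_j}\Gamma_0)$ for large $j$.

It follows that the closures of the sets
$$\{g_r\Gamma_0:\ r\ge r',\ p(r,r+\ell)\ne F_\ell(g_r\Gamma_0)\}$$
decrease to a null set as $r'\to\infty$. By Lemma 9 and the portmanteau theorem, the exceptional $r$ have density zero. Both functions are bounded, so the long-run average of $p(r,r+\ell)$ is $\mathbb EF_\ell$, the mean of $F_\ell$ over $X$.

Divide $(s_{h_0},s_H)$ into cells of length $\ell$, apply (7), and average over the offset of the cells. With Lemma 8 and $s_H\sim S$, this gives
$$\frac{\mathbb EF_\ell}{\ell}\le\liminf_{H\to\infty}\frac{N(H,0)}S\le\limsup_{H\to\infty}\frac{N(H,0)}S\le\frac{\mathbb EF_\ell+1}{\ell}. \tag{8}$$
Letting $\ell\to\infty$ shows that the limit exists and equals $\kappa=\lim_\ell\mathbb EF_\ell/\ell$. This does not depend on $\lambda$ or $k$.

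Finally, the points whose intervals lie in $(0,\ell)$ fill a region of area $A=\ell^3/12$. Let $Z$ be the number of points of a random $\Gamma$ in it, so $\mathbb EZ=A$. By Siegel (1945), the expected sum of an integrable function over the non-zero vectors of a random lattice of covolume one equals its integral. Applied to differences of points, this gives $\mathbb EZ(Z-1)=A^2$. Since $\mathbf 1\{Z\ge1\}\le F_\ell\le Z$, the Cauchy–Schwarz inequality yields
$$A/(1+A)\le\mathbb EF_\ell\le A.$$
In (8), the choice $A=2$ gives $\kappa>0.23$ and $A=1/2$ gives $\kappa<0.83$. ∎

## Appendix D. Worst-case numbers of curves

Let $y(l)$ be the excess in the last $l$ bins, for $0\le l\le T$. The corresponding curve is $\{y(l)-\delta l\}\log\mu$. So the number of kept curves equals the number of edges of positive slope in the least concave majorant of $y$. These edges are vectors $(d,e)\in\Lambda$ with $d\ge1$, $e>0$ and distinct directions. They satisfy
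$$\sum d\le T,\qquad\sum(e-\delta d)^+=\max_l\{y(l)-\delta l\}\quad(\delta\ge0). \tag{9}$$

**Lemma 10.** *For fixed $E>0$, the number of primitive vectors $(d,e)\in\Lambda$ with $1\le d\le W$ and $0<e\le E$ is $W\rho((0,E])+o(W)$.*

*Proof.* Suppose $\lambda$ has denominator $Q$. Then $\Lambda$ has a basis $(d_1,1/Q),(Q,0)$. The vector $(jd_1+nQ,j/Q)$ is primitive exactly when $\gcd(j,n)=1$, and the claim follows.

Suppose $\lambda$ is irrational, and put $\mathcal B=[0,W]\times[0,E]$. By Weyl's equidistribution theorem, $\mathcal B$ contains $WE/j^2+o(W)$ points of $j\Lambda$ for each fixed $j$. We apply inclusion–exclusion over the primes up to $j_0$. It remains to bound the number of non-zero points divisible by some $j>j_0$.

If the lattice points of $\mathcal B/j$ are not collinear, Pick's formula bounds their number by $6WE/j^2$. These $j$ contribute at most $6WE/j_0$ in total. For the other $j$, the boxes $\mathcal B/j$ are nested, so all their lattice points lie on one line through the origin. A line with generator $(d,e)$ contains at most $\min(W/d,E/e)$ non-zero lattice points of $\mathcal B$. This is $o(W)$ uniformly over lines, because $e$ is bounded below when $d$ is bounded. Letting $j_0\to\infty$ gives the density $6/\pi^2$. ∎

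**Proof of Theorem 3.** Let $E$ be the top of the support of $\rho^*$, and put $W=\sqrt{2T/\omega}$.

*Upper bound.* Give the vector $(d,e)$ the cost
$$z(d,e)=\max\Big(\frac dW,\frac eE\Big)=\frac dW+\frac1E\Big(e-\frac EWd\Big)^+.$$
If no window is significant, (4) gives $y(l)-\delta l\le\sigma^2/(4\delta)+k^2/3$. By (9), the total cost of the edges is at most
$$\frac TW+\frac{\sigma^2W}{4E^2}+O(1).$$

The edges are multiples of distinct primitive vectors, which cost no more. Since $1\le z+(1-z)^+$, the number of edges is at most their total cost plus the sum of $(1-z)^+$ over all primitive vectors with $d,e>0$. By Lemma 10 this sum is
$$\frac W2\int\Big(1-\frac{e^2}{E^2}\Big)\rho^*(de)+o(W)=\frac{\omega W}2-\frac{\sigma^2W}{4E^2}+o(W).$$
Hence $K(T)\le T/W+\omega W/2+o(W)=\sqrt{2\omega T}+o(\sqrt T)$.

*Lower bound.* Fix a small $\zeta>0$. Let $\rho_\zeta$ be the part of $\rho$ nearest the origin with second moment $(1-\zeta)\sigma^2/2$. Its mass $\omega_\zeta$ increases to $\omega$ as $\zeta\to0$.

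Take the primitive vectors with $\zeta W\le d\le W$ and with $e>0$ in the support of $\rho_\zeta$. At a split atom, keep the corresponding fraction of them, evenly spaced in order of $d$. By Lemma 10 there are $(1-\zeta+o(1))\omega_\zeta W$ vectors. Their total length is $(1-\zeta^2+o(1))\omega_\zeta W^2/2$, which is at most $T$ for large $T$.

Join these vectors in order of decreasing slope to form a concave function $f$ with $f(0)=0$. Then $f(l)\le El/(\zeta W)$. Also, for every $x>0$,
$$f(l)\le\frac{xl}W+\sum\Big(e-\frac{xd}W\Big)^+\le\frac{xl}W+\frac{(1-\zeta)\sigma^2W}{4x}+o(W).$$
Here we used Lemma 10 and $\int_0^1(e-xv)^+dv\le e^2/(2x)$. The error is uniform in $x$, because the summands are 1-Lipschitz in $x$ and vanish for $x\ge E/\zeta$. Minimising over $x$ gives
$$f(l)\le\sigma\sqrt{(1-\zeta)l}+o(W).$$

Fix $\beta\in(\sqrt{1-\zeta},1)$. The linear bound gives $f(l)\le\beta\sigma\sqrt l$ for $l\le(\beta\sigma\zeta W/E)^2$. For large $T$, the last display gives the same for all greater $l$, and $E/(\zeta W)\le\delta_\beta$. So Lemma 6 applies.

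Take the stream whose last $l$ counts sum to $\lfloor\lambda l+f(l)\rfloor$, and add zeros at the start to reach length $T$. It has no significant window. Its excess path lies on or below $f$, extended as a constant, and passes through every vertex of $f$. Each chosen vector is therefore an edge of the majorant. Letting $\zeta\to0$ gives $K(T)\ge(1-o(1))\omega W$, as required.

For irrational $\lambda$ we have $E^3=\pi^2\sigma^2/4$ and $\omega=6E/\pi^2$, which gives the stated constant. ∎

## Appendix E. Lower bounds in Theorem 4

Note that $\Phi\ge10\log(1+S/10)$, so $\Phi\to\infty$ uniformly in $\varepsilon\le1/100$.

Call $r$ *good* if the linear lattice underlying $g_r\Gamma_0$ has no non-zero vector of supremum norm less than $1/6$. A reduced basis then has vectors of length at most $12/\sqrt3<7$. So, for good $r$, every closed square of side 14 contains a point of $g_r\Gamma_0$. The set of good $r$ is closed. The next proof is the classical non-divergence argument for horocycles.

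**Lemma 11.** *There are arbitrarily large good $r_0$ such that, for every $r>r_0$, at least half of $[r_0,r]$ is good.*

*Proof.* The linear lattice of $\Gamma_0$ consists of the vectors $v=(u,w)=(\sigma^{-2/3}y,\sigma^{2/3}h)$ with $(h,y)\in\Lambda$. The flow sends $v$ to $(u,w-2ru)$.

If $v\ne0$ has $u=0$, then $\lambda h$ is a non-zero integer. Condition (2) gives $k^2>2I(\lambda,1)\ge1/(\lambda+1)$. Hence
$$|w|^3=k^2\lambda|h|^3\ge\frac{\max(\lambda,1)}{\lambda+1}\ge\frac12,$$
and so $|w|>1/2$.

For primitive $v$ and $\zeta\le1/2$, let $D_v(\zeta)$ be the set of $r$ at which the image of $v$ has supremum norm less than $\zeta$. It is either empty or a bounded open interval of length $\zeta/|u|$ centred at $w/(2u)$. Independent lattice vectors have determinant at least one in modulus, so the sets $D_v(1/2)$ are disjoint for distinct pairs $\pm v$. A half-line is connected, so they cannot cover one. Choose $r_0$ outside all of them.

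Suppose $D_v(1/6)$ meets $[r_0,r]$. Then the part of $D_v(1/2)$ to its left lies in $[r_0,r]$. That part is good and has the same length as $D_v(1/6)$. Summing over the pairs $\pm v$ proves the claim. ∎

**Lemma 12.** *For large $H$ there are at least $c\Phi$ critical compulsory points that are congruent modulo $2\Lambda$ and whose pairwise midpoints are not significant.*

*Proof.* Take $r_0$ large, as in Lemma 11. For good $r\ge r_0$, put $D=2+4\varepsilon r^2$ and choose $P(r)\in\Gamma_0$ with
$$g_rP(r)\in[0,14]\times[-D-14,-D].$$
The coordinates of $P(r)$ satisfy $r\le u\le r+14$ and $D\le q\le D+210$. Hence
$$0.96r^2-212\le w\le(r+14)^2.$$
Since $r_0$ is large, $P(r)$ has $h\ge h_0$ and $y\le1.1\sigma\sqrt h$. The length $H$ corresponds to $w=S^2-O(1)$, so $h\le H$ whenever $r\le S/2$ and $H$ is large.

Let $u_*$ be the $u$-coordinate of the boundary point $(h,\gamma(h))$. As $h$ is large, $u_*>0$ and $|u_*^2-w|\le1$. Therefore
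$$u_*^2\le u^2-q+1<u^2-4\varepsilon r^2\le(1-3\varepsilon)u^2.$$
So $u>(1+3\varepsilon/2)u_*$, which gives
$$y-\gamma(h)>\tfrac32\varepsilon\{\gamma(h)-k^2/6\}\ge\varepsilon\gamma(h).$$
Thus $P(r)$ is critical and compulsory for good $r\in[r_0,S/2]$.

Now let $r<r'$ be good, with $r'-r\ge80(1+\sqrt\varepsilon\,r)$. Since $\sqrt\varepsilon\le0.1$, this implies $r'-r\ge44+4\sqrt\varepsilon\,r'$. At the midpoint of $P(r)$ and $P(r')$, the value of $q$ is
$$\frac{q+q'}2-\frac{(u'-u)^2}4\le212+4\varepsilon r'^2-(15+2\sqrt\varepsilon\,r')^2<-1.$$
So the midpoint lies below the boundary and is not significant.

Starting from $r_0$, let $r_{i+1}$ be the least good number that is at least $r_i+80(1+\sqrt\varepsilon\,r_i)$. Suppose $m$ of these numbers are at most $S/2$. The corresponding intervals $[r_i,r_i+80(1+\sqrt\varepsilon\,r_i))$ cover the good part of $[r_0,S/2]$. The weight $(1+\sqrt\varepsilon\,r)^{-1}$ has integral at most 80 over each. It is non-increasing, so Lemma 11 gives
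$$80m\ge\int_{r_0}^{S/2}\frac{\mathbf 1\{r\text{ good}\}}{1+\sqrt\varepsilon\,r}\,dr\ge\frac12\int_{r_0}^{S/2}\frac{dr}{1+\sqrt\varepsilon\,r}\ge\frac\Phi4-\frac{r_0}2.$$
At least a quarter of the points $P(r_i)$ are congruent modulo $2\Lambda$. ∎

**Proof of the lower bounds.** Write the points of Lemma 12 as $P^{(1)},\ldots,P^{(m)}$. By $(\ast)$, a grid of charts must catch each of them. A chart that caught two would catch their midpoint. Hence $N(H,\varepsilon)\ge m$.

Let $R$ be their common residue, as in Appendix B, and put
$$V_i=\frac{P^{(i)}-R}2,\qquad U_i=\frac{P^{(i)}+R}2.$$
These points are light, and $V_j+U_i=(P^{(i)}+P^{(j)})/2$.

For $A\subseteq\{1,\ldots,m\}$, give the algorithm the history of $\{V_j:j\in A\}$ followed by the continuation of $U_i$. If $i\in A$, Lemma 7(a) supplies a compulsory window. If $i\notin A$, Lemma 7(b) shows that no window is significant. So under (3), an alarm occurs by the end of the continuation exactly when $i\in A$.

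The history does not depend on $i$. The state of a deterministic trigger at time $H$ therefore determines $A$, and $M(H,\varepsilon)\ge m$.

For a randomised algorithm we use the standard argument for the index problem (Kremer et al. 1999). Take $A$ uniformly at random, and count an earlier alarm as one extra state. Each indicator $\mathbf 1\{i\in A\}$ can be recovered from the state at time $H$ with probability at least $2/3$. By Fano's inequality, the state carries more than $0.08$ bits of information about each. The indicators are independent, so the entropy of the state exceeds $0.08m$ bits. ∎

## Appendix F. Upper bounds in Theorem 4

Fix an integer $h_2$ so large that
$$1.01\gamma(h)\le2\sigma\sqrt h\quad\text{and}\quad|\gamma''(h)|\le\sigma h^{-3/2}\qquad(h\ge h_2),$$
and so that Lemma 13 below holds for $n\ge h_2$. Put $n_0=\max(h_2,\lceil\sigma^{-2/3}/\varepsilon\rceil)$, with $n_0=\infty$ if $\varepsilon=0$.

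We have $H/n_0\le\varepsilon S^2$ and $\Phi\ge\frac12\min(S,\varepsilon^{-1/2})$. Hence, for large $H$,
$$\log H+\sigma^{1/3}\sqrt{\min(n_0,H)}+\varepsilon^{-1/2}\Big(1+\log\frac H{n_0}\Big)\le C\Phi, \tag{10}$$
where the third term is included only if $n_0<H$.

### F.1 Charts

Use Lemma 8 to catch every significant window of length at most $\min(n_0,H)$. If $n_0<H$, add the tangents at the lengths $l_j=n_0(1+\sqrt\varepsilon)^j\le H$. Geometric grids of this kind are standard (Nikiforov 2000).

By Taylor's theorem, on $[l_j,l_{j+1}]$ the tangent at $l_j$ exceeds $\gamma$ by at most $\varepsilon\sigma\sqrt{l_j}/2$, which is less than $\varepsilon\gamma$. So every compulsory window is caught. By (10), the number of charts is at most $C\Phi$.

### F.2 Memory

**Lemma 13.** *For large $n$, at most $\exp(5\sigma^{1/3}\sqrt n)$ sets of vectors $(d,e)\in\Lambda$ with $d,e>0$ satisfy $\sum d\le n$ and $\sum e\le2\sigma\sqrt n$.*

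*Proof.* Put $\alpha=\sigma^{1/3}/\sqrt n$ and $\beta=\sigma^{-2/3}$. The number of sets is at most
$$\exp(\alpha n+2\beta\sigma\sqrt n)\prod_{d,e>0}\{1+\exp(-\alpha d-\beta e)\}.$$
Its logarithm is thus at most $3\sigma^{1/3}\sqrt n+\sum_{d,e>0}\exp(-\alpha d-\beta e)$.

For fixed $d$, the sum of $\exp(-\beta e)$ is a decreasing function of the least positive element $e_d$ of $\mathbb Z-\lambda d$. This function has integral $1/\beta$ over $(0,1]$. The sequence $e_d$ is equidistributed on $(0,1]$ or on $\{1/Q,\ldots,1\}$. So these inner sums have a long-run average, and it is at most $1/\beta$. By Abel summation the double sum is at most $(1+o(1))/(\alpha\beta)=(1+o(1))\sigma^{1/3}\sqrt n$. ∎

We also use a theorem of Bronshtein (1976). For $0<\zeta<1$, the concave functions on $[0,1]$ that vanish at 0 and have slopes in $[0,1]$ admit a $\zeta$-net, in the supremum norm, with at most $\exp(C\zeta^{-1/2})$ members. We may take the net inside the class.

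**The algorithm.** Start a new copy of the following procedure every $H$ steps, and run each copy for $2H$ steps. At most two copies are active, and every window of length at most $H$ lies within one of them.

A copy stores its time $t$ and the excess $Y_t$ of its first $t$ bins. For a block of start points $B=\{t_B-n,\ldots,t_B\}$, put
$$m_B(\delta)=\min_{\tau\in B}\{Y_\tau+\delta(t_B-\tau)\}.$$
Deleted start points, defined below, are omitted from this minimum. An endpoint shared by two blocks counts as a member of each. The function $m_B$ is concave with slopes in $[0,n]$. Over the windows $(\tau,t]$ with $\tau\in B$, the largest value of $y-\delta h$ is
$$Y_t-\delta(t-t_B)-m_B(\delta). \tag{11}$$

*Exact blocks.* Divide time into base blocks of length $\min(n_0,H)$. A base block is first stored exactly, through $Y_{t_B}$ and its edges of positive slope. By (9), these determine $m_B$ on $[0,\infty)$. For the block in progress, $t_B$ is the current time and the edges are updated as in Poisson-FOCuS. We alarm if (11) exceeds $\chi(\delta)$ for some $\delta>0$. If $n_0\ge H$, this is the whole procedure.

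*Summaries.* If $n_0<H$, pair the base blocks into a dyadic hierarchy. A block $B$ of length $n=2^jn_0$ is summarised at time $t_B+n$ by a function $\hat m_B$ on $[0,2\sigma/\sqrt n]$. The summary replaces the exact record, or the summaries of the earlier and later halves $B'$ and $B''$.

To form it, start from $m_B$ if $j=0$, and otherwise from
$$\min\{\hat m_{B'}(\delta)+\delta n/2,\ \hat m_{B''}(\delta)\}.$$
Round the value at 0 to the nearest multiple of $\varepsilon\sigma\sqrt n/20$. Replace the increment from 0 by a member of a rescaled Bronshtein net of accuracy $\varepsilon\sigma\sqrt n/20$. This net has at most $\exp(C\varepsilon^{-1/2})$ members, and the result is again concave with slopes in $[0,n]$. Summing the errors over levels gives
$$|\hat m_B-m_B|\le\frac{\varepsilon\sigma\sqrt n}{10(1-2^{-1/2})}\le\Delta_n:=\frac{\varepsilon\sigma\sqrt n}2.$$

At each time $t$ we apply two rules to each summary.

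1. Alarm if $Y_t-\delta(t-t_B)-\hat m_B(\delta)-\Delta_n>\chi(\delta)$ for some $\delta\in(0,2\sigma/\sqrt n]$.
2. If $\hat m_B(0)-\Delta_n>Y_t$, delete the start points of $B$ and set $\hat m_B=\infty$.

A block whose halves both have infinite summaries is given an infinite summary.

**Correctness.** By (11) and the error bound, every alarm implies that some window is significant.

Conversely, suppose a compulsory window of the copy ends at time $t$. Take the one with the latest start point $\tau$. If $\tau$ had been deleted at a time $t'\le t$, then $t'>\tau$ and $Y_{t'}<Y_\tau$. The window $(t',t]$ would be shorter and have greater excess, contrary to the choice of $\tau$. So $\tau$ has not been deleted.

If $\tau$ is in an exact block, the algorithm alarms. Otherwise it is in a summarised block of length $n\le h=t-\tau$. Take $\delta=\gamma'(h)$, which is at most $\gamma(n)/n\le2\sigma/\sqrt n$. Then
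$$y-\delta h>\chi(\delta)+\varepsilon\gamma(h)\ge\chi(\delta)+2\Delta_n,$$
so the first rule alarms. This proves (3).

**Number of states.** Before an alarm no compulsory window has occurred. The pair $(t,Y_t)$ therefore needs at most $C\log H$ bits. The value of $t$ determines which blocks are stored.

At most three blocks are stored exactly. By (9) with $\delta=0$, their edge sets satisfy the conditions of Lemma 13. Each needs at most $C\{\log H+\sigma^{1/3}\sqrt{\min(n_0,H)}\}$ bits.

A summary of length $n$ is held only while $t_B+n\le t\le t_B+3n$. So $n\le H$, and there are at most three summaries of each length. Each of their windows splits into at most four windows of length at most $n$, and so has excess at most $8\sigma\sqrt n$. Together with the second rule, this shows that a finite summary satisfies
$$Y_t-8\sigma\sqrt n-\Delta_n\le\hat m_B(0)\le Y_t+\Delta_n.$$
Given $Y_t$, there are thus at most $C/\varepsilon$ possible values of $\hat m_B(0)$. Each summary needs at most $C\varepsilon^{-1/2}$ bits in all.

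There are at most $1+\log_2(H/n_0)$ lengths of summary. By (10), $M(H,\varepsilon)\le C\Phi$, which completes the proof of Theorem 4. ∎
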